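# DUAL ATTAINMENT AND THE CLASSICAL VERIFICATION THEOREM FOR DEGENERATE DIFFUSIONS WITH SEMICONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let a process in $\mathbf R^n$ be steered according to
$$dx_r=b(r,x_r,u_r)\,dr+\sigma(r,x_r,u_r)\,dW_r,\qquad x_t=x, \tag{1.1}$$
by a control $u_r$ with values in a compact set $Y$. Let $V(t,x)$ be the infimum of the costs
$$J^u(t,x)=E\Big\{\int_t^T l(r,x_r,u_r)\,dr+L(x_T)\Big\},\qquad T<\infty. \tag{1.2}$$
With $z=(t,x)$ and $a=\sigma\sigma^T$ we put
$$H(z,y;\tau,p,P)=\tau+b(z,y)\cdot p+\tfrac12\operatorname{tr}\big(a(z,y)P\big)+l(z,y).$$

If $V$ is smooth, the control problem is solved by two facts. The Bellman equation $\min_yH(z,y;V_t,DV,D^2V)=0$ holds at every point, and Itô's formula holds for $V$ along every controlled process. Together they show that a control is optimal exactly when it minimizes $H$ at almost every instant.

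For degenerate $\sigma$ this argument breaks down, even with smooth data. The derivatives of $V$ exist only Lebesgue almost everywhere, and the process may spend all its time in the exceptional set. Fleming and Vermes [8] get around this by approximation. They embed the control problem in a linear program on a space of measures, and they show that $V$ is the supremum of the smooth subsolutions, which are the feasible points of the dual program. Their theorem provides a maximizing sequence for the dual, but no maximizer.

The purpose of this paper is to recover both classical facts without any ellipticity. We assume that the data are bounded and Lipschitz, that $b,\sigma,L$ are $C^{1,1}$ in $x$, and that $l$ is semiconcave in $x$. We prove that *the almost everywhere defined derivatives $V_t,DV,D^2V$ have Borel versions $\tau,p,P$ for which the Bellman equation holds at every point and Itô's formula holds along every controlled process* (Theorem 1). One choice serves for all initial points and all controls, relaxed controls included.

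It follows that the bounded function $g=H(\cdot\,;\tau,p,P)\ge0$ measures the loss of any control exactly:
$$J^u(t,x)-V(t,x)=E\int_t^T g(r,x_r,u_r)\,dr. \tag{1.3}$$
Hence $V$ itself solves the dual program, once nonsmooth functions obeying Dynkin's formula are admitted. The classical optimality condition is necessary and sufficient (Theorem 2), and there is an everywhere defined feedback all of whose closed-loop solutions are optimal (Theorem 3).

We do not assert that $V$ is twice differentiable along the trajectories. It may have a kink along a whole trajectory. The semiconcavity of $l$ cannot be omitted: §8 gives a Lipschitz cost for which no pointwise condition characterizes optimality.

The proof has three steps. In §4 we magnify $V$ around a point, on the scale $\sqrt h$ in the directions of the noise and on the scale $h$ in the other directions. By stepping to one side of a possible kink we obtain limits which solve the Bellman equation with frozen coefficients. In §5 we show that, at almost every point of a trajectory, the set of these limits is invariant under translations along the noise, and each limit solves a heat equation determined by the drift of $V$. In §6 the invariance is used to prove that the requirements of all processes passing through one point are compatible.

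For nondegenerate diffusions the classical argument is justified by Krylov's Itô formula for Sobolev functions [12]. In the degenerate case Krylov [12] and Lions [15] obtained the Bellman equation almost everywhere, together with bounds on the second derivatives in the directions of the noise. Our Lemma 2.1 is a form of these bounds; see also [5] for first-order differentiability in those directions. The verification theorem of Zhou, Yong and Li [20], corrected in [10], gives a sufficient condition. It assumes that a suitable process of superjets exists along the given trajectory. The dual criteria of Vinter and Lewis [19] and of [8], and the nonsmooth duality in [1], use approximation by smooth functions. For deterministic problems, pointwise criteria in terms of directional derivatives are due to Berkovitz [2] and Frankowska [9].

Two ideas come from geometric measure theory. One is Preiss's principle that translates of tangent objects are again tangent objects [17]. The other is that of Maleva and Preiss [16], who assign a first derivative to a Lipschitz map so that the chain rule holds along all curves at once.

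## 2. Formulation of the problem

The following assumptions hold in §§2–7.

**(A1)** $Y$ is a compact metric space. The functions $b,\sigma,l$ are bounded and continuous on $[0,T]\times\mathbf R^n\times Y$, and Lipschitz in $z$ uniformly in $y$.

**(A2)** The $x$-derivatives of $b$ and $\sigma$ exist and are Lipschitz in $x$, uniformly in $(t,y)$.

**(A3)** For some constant $C$, the function $l-C|x|^2$ is concave in $x$. The terminal cost $L$ is bounded and has a bounded Lipschitz gradient.

**Strong problem.** Minimize (1.2) over all $Y$-valued controls which are progressively measurable for the filtration of $W$.

We write $Q=[0,T)\times\mathbf R^n$. The dynamic programming principle ([12, Ch. 3], [7, Ch. IV]) states that
$$V(t,x)=\inf_uE\Big\{\int_t^{t'}l(r,x_r,u_r)\,dr+V(t',x_{t'})\Big\},\qquad t\le t'\le T. \tag{2.1}$$
For $t>T$ we freeze the coefficients at time $T$ and put $V(t,\cdot)=L$. The letter $C$ denotes constants which may change from line to line.

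Let $D(z)$ be the closed convex hull of $\{\sigma(z,y)e:y\in Y,\ |e|=1\}$, and let $S(z)$ be its linear span. Fix a dense sequence $(y_j)_{j\ge1}$ in $Y$ and define
$$\Sigma(z)=\sum_j2^{-j}a(z,y_j).$$
This symmetric matrix is bounded and Lipschitz in $z$. Its range is $S(z)$, and $\Sigma(z)\gamma\in C|\gamma|D(z)$ for all $\gamma\in\mathbf R^n$.

**LEMMA 2.1.** *There is a constant $K$ such that $V$ is $K$-Lipschitz and $V-K|x|^2$ is concave in $x$. Let*
$$\partial V(z)=\{q:\ V(t,x+\xi)\le V(z)+q\cdot\xi+K|\xi|^2\ \text{ for all }\xi\}.$$
*Then for all $z$, all $q\in\partial V(z)$ and all $\rho>0$,*
$$V(t,x+\xi)\ge V(z)+q\cdot\xi-C\rho^2\qquad\text{if }\xi\in\rho D(z). \tag{2.2}$$

PROOF: Fix a control, and let $x_r,x_r^\pm$ start from $x,x\pm\xi$. Gronwall's inequality gives
$$E|x^\pm_r-x_r|^4\le C|\xi|^4,\qquad E|x_r^++x_r^--2x_r|^2\le C|\xi|^4.$$
So $J^u$ is Lipschitz and semiconcave in $x$, uniformly in $u$, and $V$ inherits both properties.

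After a shift of time, starting at $t+h$ instead of $t$ changes the coefficients by $O(h)$ and shortens the horizon by $h$. The first change alters the cost by $O(h)$. So does the second, because $L$ is $C^{1,1}$. Hence $V$ is Lipschitz in $t$.

For (2.2) consider the nonnegative convex function
$$\beta(\xi)=V(z)+q\cdot\xi+K|\xi|^2-V(t,x+\xi).$$
Use the constant control $y$ for a time $h>0$, and let $\Delta W=W_{t+h}-W_t$. By (2.1), and by (A3) for times beyond $T$,
$$EV(t+h,x_{t+h})\ge V(z)-Ch.$$
Also $E|x_{t+h}-x-\sigma(z,y)\Delta W|\le Ch$. Therefore $E\beta(\sigma(z,y)\Delta W)\le Ch$.

For a unit vector $e$, Jensen's inequality on the event $\{e\cdot\Delta W>0\}$ yields
$$\beta\big(\sqrt{2h/\pi}\;\sigma(z,y)e\big)\le2Ch.$$
Take $h=\pi\rho^2/2$. By convexity $\beta\le C\rho^2$ on all of $\rho D(z)$, which proves the lemma.

The sets $\partial V(z)$ are nonempty, convex and contained in the ball of radius $K$, and their graph is closed. By (2.2), all elements of $\partial V(z)$ have the same orthogonal projection on $S(z)$.

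Questions of measurability will be settled by the theorem of Arsenin and Kunugui [11, Theorem 18.18]:

**(AK)** *Let $B$ be a Borel subset of a product $U\times U'$ of Polish spaces, all of whose sections $B_u$ are $\sigma$-compact. Then the projection of $B$ on $U$ is Borel, and on this projection there is a Borel map whose graph lies in $B$.*

We now fix a Borel function $p$ such that **$p(z)$ is an element of largest norm in $\partial V(z)$**. It exists by (AK), because the largest norm is an upper semicontinuous function of $z$. This choice gives
$$|d|^2\le-2\,d\cdot p(z)\qquad\text{whenever }p(z)+d\in\partial V(z). \tag{2.3}$$

## 3. The weak formulation

For smooth $\Phi$ let $A^y\Phi=\Phi_t+b\cdot D\Phi+\frac12\operatorname{tr}(aD^2\Phi)$. Following [8], we call a pair of finite nonnegative measures $M$ on $[t_0,T]\times\mathbf R^n\times Y$ and $M_T$ on $\mathbf R^n$ *feasible* for $z_0=(t_0,x_0)\in Q$ if
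$$\int\Phi(T,\cdot)\,dM_T-\Phi(z_0)=\int A^y\Phi\,dM\qquad\text{for all }\Phi\in C_b^{1,2}. \tag{3.1}$$

**Weak problem.** Minimize $\int l\,dM+\int L\,dM_T$ over all feasible pairs.

A *relaxed process* from $z_0$ consists of a continuous adapted process $x_r$ and a progressively measurable process $\kappa_r$ of probability measures on $Y$, on any filtered probability space. We write
$$z_r=(r,x_r),\qquad b_r=\int b(z_r,y)\,\kappa_r(dy),\qquad a_r=\int a(z_r,y)\,\kappa_r(dy).$$
We require that $m_r=x_r-x_0-\int_{t_0}^rb_s\,ds$ be a martingale starting at $0$, with quadratic variation $\int_{t_0}^ra_s\,ds$. An ordinary control corresponds to $\kappa_r=\delta_{u_r}$.

The occupation measure and the terminal law of a relaxed process form a feasible pair. Conversely, every feasible pair arises in this way. Indeed, (3.1) implies that $M=dr\,\mu_r(dx)\,\kappa(r,x;dy)$, where $\mu_r$ is a weakly continuous curve of probability measures from $\delta_{x_0}$ to $M_T$. This curve solves the Fokker–Planck equation whose coefficients are the $\kappa$-averages of $b$ and $a$. For bounded Borel coefficients, any such curve is the family of marginals of a solution of the martingale problem ([6, Theorem 2.6], [18, Theorem 2.5]; see also [3], [14]).

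In particular the feasible set is tight. It is also closed, so the weak problem has a minimizer.

The first lemma says that in time $h$ a process moves only by $O(h)$ transversally to $S(z)$.

**LEMMA 3.1.** *Let $\Pi$ be the orthogonal projection on $S(z)$, and let $0<h\le1$. Suppose a relaxed process starts from $z_1=(t_1,x_1)$, where $|z_1-z|\le N\sqrt h$. For $0<\delta\le N$ with $t_1+h\delta\le T$, write*
$$x_{t_1+h\delta}-x_1=\sqrt h\,w+h\eta,\qquad w\in S(z),\quad\eta\perp S(z).$$
*Then $E|w|^4\le C\delta^2$ and $E|\eta|^4\le C_N$.*

PROOF: The Burkholder inequality gives $E|x_r-x_1|^4\le C(r-t_1)^2$, and hence the first estimate. Since $(I-\Pi)\sigma(z,y)=0$ for every $y$, we have $\operatorname{tr}((I-\Pi)a_r)\le C|z_r-z|^2$. The second estimate follows by applying the Burkholder inequality to $(I-\Pi)m_r$.

**LEMMA 3.2.** *For every relaxed process there is a bounded progressively measurable process $k$ such that*
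$$V(z_r)=V(z_0)+\int_{t_0}^rk_s\,ds+\int_{t_0}^rp(z_s)\cdot dm_s. \tag{3.2}$$

PROOF: Let $V^\varepsilon(z)=\int V(z+\zeta)\chi_\varepsilon(\zeta)\,d\zeta$, where $\chi_\varepsilon$ is a standard mollifier supported in the half of the $\varepsilon$-ball with nonnegative time coordinate. The first derivatives of $V^\varepsilon$ are bounded by $K$.

We estimate the second derivative at $z$ in a direction $\nu=\sigma(z,y)e\ne0$, where $|e|=1$. Consider a line parallel to $(0,\nu)$ through a point $z'$ with $z'-z$ in the support of $\chi_\varepsilon$. We have $|\nu-\sigma(z',y)e|\le C\varepsilon$. Hence Lemma 2.1 at $z'$ gives, for $|\rho|\le2\varepsilon/|\nu|$,
$$|V(z'+(0,\rho\nu))-V(z')-\rho\,p(z')\cdot\nu|\le C(\rho^2+|\rho|\varepsilon)\le C\varepsilon^2/|\nu|^2.$$
On each such line, $\partial_{\nu\nu}\chi_\varepsilon$ annihilates affine functions. Moreover $\int|\partial_{\nu\nu}\chi_\varepsilon|\le C|\nu|^2/\varepsilon^2$. Thus $|\partial_{\nu\nu}V^\varepsilon(z)|\le C$, and so $|A^yV^\varepsilon|\le C$ uniformly in $\varepsilon$ and $y$.

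All cluster points of $DV^\varepsilon(z)$ lie in $\partial V(z)$. Therefore the projection of $DV^\varepsilon(z)-p(z)$ on $S(z)$ tends to zero, and $\int DV^\varepsilon\cdot dm\to\int p\cdot dm$ in $L^2$. Itô's formula for $V^\varepsilon$ now shows that $V(z_r)-\int^rp\cdot dm$ has paths with Lipschitz constant $C$. We take for $k$ its upper left derivative.

So far $k$ depends on the process in an unknown way. We shall show that it is an affine function of $(b_r,a_r)$ whose coefficients depend on $z_r$ alone.

## 4. Blow-ups of the value function

For $z\in Q$ and $0<h\le1$ define
$$\phi_{z,h}(s,w,\eta)=\frac1h\Big[V(t+hs,\,x+\sqrt h\,w+h\eta)-V(z)-p(z)\cdot(\sqrt h\,w+h\eta)\Big],$$
where $s\ge0$, $w\in S(z)$ and $\eta\in\mathbf R^n$.

To compare functions belonging to different points $z$, we substitute $w=\Sigma(z)\gamma$ and regard them as functions of $(s,\gamma,\eta)$. They then lie in a single Polish space $\mathcal X$ of continuous functions, with locally uniform convergence. The same convention applies to functions of $(s,w)$. For fixed $z$ we can always take $|\gamma|\le C_z|w|$.

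The function $\phi_{z,h}$ is $K$-Lipschitz in $s$ and $2K$-Lipschitz in $\eta$, and $\phi_{z,h}-K|w|^2$ is concave in $w$. By Lemma 2.1,
$$-C(s+|\gamma|^2+|\eta|)\le\phi_{z,h}(s,w,\eta)\le Ks+K|w+\sqrt h\,\eta|^2. \tag{4.1}$$
Hence the whole family $\{\phi_{z,h}\}$ is relatively compact in $\mathcal X$. Let $\mathcal C(z)$ be the set of cluster points of $\phi_{z,h}$ as $h\to0$.

We shall need to change the base point. Let $z'=z+(hs_0,\sqrt h\,w_0+h\eta_0)$ and $\Lambda=h^{-1/2}(\Sigma(z')-\Sigma(z))$. Directly from the definition,
$$\begin{aligned}\phi_{z',h}(s,\Sigma(z')\gamma,\eta)={}&\phi_{z,h}(s_0+s,\ w_0+\Sigma(z)\gamma,\ \eta_0+\Lambda\gamma+\eta)-\phi_{z,h}(s_0,w_0,\eta_0)\\&-\big(p(z')-p(z)\big)\cdot\big(h^{-1/2}\Sigma(z')\gamma+\eta\big).\end{aligned} \tag{4.2}$$

In the rest of this section $z$ is fixed, $p=p(z)$ and $\Sigma=\Sigma(z)$. At a kink of $V$ the elements of $\mathcal C(z)$ depend on $\eta$. The next lemma shows that this dependence fades far out in the direction $-p$.

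**LEMMA 4.1.** *Let $\phi\in\mathcal C(z)$ and $R>0$. Then*
$$\phi(s,w,\eta)\le\phi(s,w,\eta-Rp), \tag{4.3}$$
$$|\phi(s,w,\eta-Rp)-\phi(s,w,-Rp)|\le C_zR^{-1/2}\,|\eta|\,(s+|w|^2+|\eta|)^{1/2}. \tag{4.4}$$

PROOF: Fix $(s,w)$ and omit it from the notation. Since $\phi_{z,h}-Kh|\eta|^2$ is concave in $\eta$, the limit $\phi$ is concave.

Given $\eta$ and $e$, choose $q_h\in\partial V$ at the point $z+(hs,\sqrt h\,w+h(\eta+e))$. Then
$$\phi_{z,h}(\eta+e)-\phi_{z,h}(\eta)\ge(q_h-p)\cdot e-Kh|e|^2.$$
The $q_h$ accumulate only in $\partial V(z)$. Therefore
$$\phi(\eta+e)-\phi(\eta)\ge\min_{q\in\partial V(z)}(q-p)\cdot e\qquad\text{for all }e.$$
By separation, every supergradient $d$ of $\phi$ satisfies $p+d\in\partial V(z)$.

If $d$ is a supergradient at $\eta-Rp$, then (2.3) gives
$$\phi(\eta)\le\phi(\eta-Rp)+R\,d\cdot p\le\phi(\eta-Rp)-\tfrac R2|d|^2.$$
This proves (4.3). Together with (4.1) it also gives $|d|^2\le C_z(s+|w|^2+|\eta|)/R$. Applying this bound along the segment from $-Rp$ to $\eta-Rp$ proves (4.4).

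A *blow-up* of $V$ at $z$ is a locally uniform limit
$$v(s,w)=\lim_{j\to\infty}\phi^j(s,w,-R_jp),\qquad\phi^j\in\mathcal C(z),\quad R_j\in\mathbf N,\quad R_j\to\infty. \tag{4.5}$$
By (4.1) and (4.3), the functions on the right are bounded in absolute value by $C_z(s+|w|^2)$. They are also uniformly Lipschitz in $s$ and uniformly semiconcave in $w$. So the set $\mathcal B(z)$ of blow-ups is nonempty and compact, and
$$|v(s,w)|\le C_z(s+|w|^2)\qquad\text{for }v\in\mathcal B(z). \tag{4.6}$$

We say that $v$ has the *jet* $(\tau,P)$ at $(s,w)$ if, for some vector $q$,
$$v(s+\delta,w+w')=v(s,w)+\tau\delta+q\cdot w'+\tfrac12Pw'\cdot w'+o(|\delta|+|w'|^2).$$
Quadratic forms on $S(z)$ are identified with symmetric matrices vanishing on $S(z)^\perp$.

**LEMMA 4.2.** *Every $v\in\mathcal B(z)$ satisfies $|v_s|\le K$ and $-C_zI\le D^2v\le2KI$ in the sense of distributions on $(0,\infty)\times S(z)$. At almost every point it has the jet $(v_s,D^2v)$. Every jet $(\tau,P)$ of $v$ satisfies*
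$$\min_{y\in Y}H(z,y;\tau,p,P)=0. \tag{4.7}$$

PROOF: By (4.4), (4.5) and a diagonal choice, there are $h_j>0$ with $h_jR_j^2\to0$ such that
$$\psi_j(s,w,\eta):=\phi_{z,h_j}(s,w,\eta-R_jp)\longrightarrow v(s,w)$$
locally uniformly in $(s,w,\eta)$.

Fix $(s,w)$ and put $z_j=z+(h_js,\sqrt{h_j}\,w-h_jR_jp)$. Then $|z_j-z|=O(\sqrt{h_j})$. Apply (4.2) with $z'=z_j$ to $\gamma$ and to $-\gamma$, add the results, and use (4.1) at $z_j$. We obtain
$$\psi_j(s,w+\Sigma\gamma,\Lambda_j\gamma)+\psi_j(s,w-\Sigma\gamma,-\Lambda_j\gamma)-2\psi_j(s,w,0)\ge-C|\gamma|^2, \tag{4.8}$$
with bounded matrices $\Lambda_j$. In the limit this is the lower bound on $D^2v$. The other two bounds are inherited from $\phi_{z,h}$.

Almost every point is a Lebesgue point of $(v_s,D^2v)$ with respect to parabolic cylinders. At such a point, subtract from $v$ its value and its linear part in $w$, and rescale parabolically. The rescaled functions are relatively compact, and each of their limits has the constant derivatives $(v_s,D^2v)$. So $v$ has this jet there.

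For (4.7) we need the growth estimate
$$|\psi_j(s,w,\eta)|\le C_z(1+s+|w|^2+|\eta|)\qquad\text{for large }j. \tag{4.9}$$
By the Lipschitz bounds it suffices to check it for $s=0$ and $\eta=0$. There the upper bound follows from (4.1) and $h_jR_j^2\to0$. The lower bound then follows from (4.8) at $(s,w)=(0,0)$.

Now let $v$ have the jet $(\tau,P)$ at $(s,w)$, and let $0<\delta\le1$. Run a control $u$ from $z_j$ for the time $h_j\delta$. Write the increment of the state as $\sqrt{h_j}\,w'+h_j\eta'$, as in Lemma 3.1. Then (2.1) becomes
$$\psi_j(s,w,0)=\inf_uE\Big\{\frac1{h_j}\int(l+p\cdot b)(z_r,u_r)\,dr+\psi_j(s+\delta,w+w',\eta')\Big\}. \tag{4.10}$$

Let $j\to\infty$. By (4.9) and Lemma 3.1 we may replace $\psi_j$ by $v$, and $z_r$ by $z$, with errors tending to zero uniformly in $u$. Also, uniformly in $u$,
$$Ew'\to0,\qquad E\,w'w'^T-\frac1{h_j}E\int a(z,u_r)\,dr\to0.$$
Since $v$ grows at most quadratically, for each $\varepsilon>0$ the remainder in its expansion is bounded by
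$$\varepsilon(\delta+|w'|^2)+C_\varepsilon(\delta+|w'|^2)^2.$$
By Lemma 3.1 the expected remainder is therefore $o(\delta)$, uniformly in $j$ and $u$. So (4.10) yields $\delta\min_yH(z,y;\tau,p,P)=o(\delta)$, and the lemma is proved.

## 5. Blow-ups along a controlled process

For $v\in\mathcal B(z)$, $s\ge0$ and $w\in S(z)$, define the normalized translate
$$(\theta_{s,w}v)(s',w')=v(s+s',w+w')-v(s,w)-Dv(s,w)\cdot w'.$$
By the bounds of Lemma 4.2 it depends continuously on $(s,w,v)$. Clearly $\theta_{s,w}\theta_{s',w'}=\theta_{s+s',w+w'}$.

Let $a$ be a nonnegative symmetric matrix with range in $S(z)$, and let $G_a$ be a centered Gaussian vector with covariance $a$. For $c\in\mathbf R$, we call $(a,c)$ a *tangent pair* at $z$ if the following hold for every $v\in\mathcal B(z)$ and every $s\ge0$:

**(T1)** $\theta_{s,w}v\in\mathcal B(z)$ for every $w$ in the range of $a$;

**(T2)** $Ev(s,\sqrt s\,G_a)=cs$.

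This definition refers to $V$ and $z$, but to no particular process.

**PROPOSITION 5.1.** *Consider a relaxed process, with $k$ as in (3.2). For almost every $t$, almost surely, the pair $(a_t,\ k_t-p(z_t)\cdot b_t)$ is tangent at $z_t$.*

PROOF: *Step 1. Choice of good points.* Let $O$ run through a countable base of $\mathcal X$, and let $i\in\mathbf N$. Put
$$Q_{O,i}=\{z\in Q:\ \phi_{z,h}\notin O\ \text{ for all }h<1/i\}.$$
These sets are Borel, since it suffices to consider rational $h$. Let $I(z)$ be the list consisting of $p(z)$ and the indicators of all the $Q_{O,i}$ at $z$. Then $I$ is a Borel map into a compact metric space. It has the following property:

$(\ast)$ *If $h_j\to0$, $I(z_j')\to I(z)$ and $\phi_{z_j',h_j}\to\phi'$, then $\phi'\in\mathcal C(z)$.*

Indeed, otherwise $z\in Q_{O,i}$ for some $O\ni\phi'$ and some $i$. Then $z_j'\in Q_{O,i}$ for large $j$, so $\phi_{z'_j,h_j}\notin O$ for large $j$, a contradiction.

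The process $Z_r=(b_r,a_r,k_r,I(z_r))$ takes values in a compact metric space. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t$,
$$\frac1h\int_t^{t+h}\operatorname{dist}(Z_r,Z_t)\,dr\to0\qquad\text{almost surely as }h\to0.$$
Fix such a $t$. Take a regular conditional law, given the past up to time $t$, of the continuous path $(x,\int b,\int a,\int k)$. Under almost every one of these laws the above convergence still holds, and so do the martingale properties after time $t$.

We fix one such law and denote its expectation by $E$. Then $z=z_t$, $a=a_t$, $p=p(z)$ and $c=k_t-p\cdot b_t$ are constants. By bounded convergence,
$$\frac1hE\int_t^{t+h}\operatorname{dist}(Z_r,Z_t)\,dr\to0. \tag{5.1}$$

Fix $s>0$. By (5.1) and Chebyshev's inequality, there are numbers $s_h\to s$ such that $z_h':=z_{t+hs_h}$ satisfies $I(z_h')\to I(z)$ in probability. Write
$$z_h'=z+(hs_h,\ \sqrt h\,w_h+h\eta_h),\qquad w_h\in S(z),\quad\eta_h\perp S(z).$$
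By Lemma 3.1, $w_h$ and $\eta_h$ have bounded fourth moments. By (5.1), the quadratic variations of the continuous martingales $r\mapsto h^{-1/2}(m_{t+hr}-m_t)$ converge to $ra$. These martingales therefore converge in law to a Brownian motion with covariance $a$ [4, Theorem 7.1.4]. In particular $w_h\to\sqrt s\,G_a$ in law.

*Step 2. Proof of (T2).* Let $\phi\in\mathcal C(z)$. Take a sequence $h\to0$ along which $\phi_{z,h}\to\phi$ and $(w_h,\eta_h)$ converges in law to some $(w,\eta)$. By (3.2) and (5.1),
$$E\phi_{z,h}(s_h,w_h,\eta_h)=\frac1hE\int_t^{t+hs_h}(k_r-p\cdot b_r)\,dr\to cs.$$
The variables on the left are uniformly integrable by (4.1). Hence $E\phi(s,w,\eta)=cs$.

Since $p(z_h')\in\partial V(z_h')$, we have for every vector $e$
$$\phi_{z,h}(s_h,w_h,\eta_h+e)\le\phi_{z,h}(s_h,w_h,\eta_h)+|p(z_h')-p|\,|e|+Kh|e|^2.$$
Take $e=-Rp$ and recall that $p(z'_h)\to p$ in probability. In the limit, $\phi(s,w,\eta-Rp)\le\phi(s,w,\eta)$ almost surely. By (4.3) equality holds. Now (4.4) gives
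$$|E\phi(s,\sqrt s\,G_a,-Rp)-cs|\le CR^{-1/2},$$
where $C$ does not depend on $\phi$ or $R$. Applying this in (4.5) and using dominated convergence, we obtain (T2) for $s>0$. For $s=0$ it follows from (4.6).

*Step 3. Proof of (T1).* Let $w_0$ lie in the range of $a$, and let $\varepsilon>0$. The probability that $|w_h-w_0|<\varepsilon$ stays bounded away from zero as $h\to0$. Hence there is a number $N$ with the following property. For each small $h$ we can choose one *value* of the random point $z_h'$, denoted by the same letters, so that
$$|w_h-w_0|<\varepsilon,\qquad|\eta_h|\le N,\qquad I(z_h')\to I(z).$$

Let $\phi\in\mathcal C(z)$. Take a sequence $h\to0$ along which $\phi_{z,h}\to\phi$, and along which $w_h$, $\eta_h$, $h^{-1/2}(\Sigma(z_h')-\Sigma(z))$ and $\phi_{z_h',h}$ converge. Call the last four limits $\bar w,\bar\eta,\Lambda,\phi'$. By $(\ast)$ we have $\phi'\in\mathcal C(z)$. Since $p(z_h')\to p$, identity (4.2) gives
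$$\phi'(s',\Sigma(z)\gamma,\eta)=\phi\big(s+s',\ \bar w+\Sigma(z)\gamma,\ \bar\eta+\Lambda\gamma+\eta\big)+\lambda(\gamma), \tag{5.2}$$
where $\lambda$ is affine. Here $|\bar w-w_0|\le\varepsilon$, $|\bar\eta|\le N$ and $|\Lambda|\le C(|w_0|+\varepsilon)$, whatever $\phi$ is.

Now let $v$ be given by (4.5). Apply (5.2) to each $\phi^j$ with $\eta=-R_jp$, and pass to a subsequence. The left side tends to some $v'\in\mathcal B(z)$. By (4.4), the first term on the right tends to $v(s+s',w_1+\Sigma(z)\gamma)$ for some $w_1$ with $|w_1-w_0|\le\varepsilon$.

Thus $v'$ and $\theta_{s,w_1}v$ differ by an affine function of $\gamma$. Both vanish at the origin together with their spatial gradients, the first by (4.6). So they are equal, and $\theta_{s,w_1}v\in\mathcal B(z)$. As $\mathcal B(z)$ is closed, we may let $\varepsilon\to0$, and afterwards also $s\to0$. This completes the proof.

## 6. The choice of the derivatives

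By the parabolic form of Alexandrov's theorem [13, Appendix], a function which is concave in $x$ and monotone in $t$ has a jet at almost every point. By Lemma 2.1 this applies to $V-K|x|^2+Kt$. We denote the coefficients of the resulting expansion of $V$ by $V_t,DV,D^2V$.

**THEOREM 1.** *Assume (A1)–(A3), and let $p(z)$ be a Borel choice of an element of largest norm in $\partial V(z)$. There are Borel functions $\tau$ and $P$ on $Q$, with $|\tau|\le K$ and $P=P^T\le2KI$, having the following properties.*

*(a) $(\tau,p,P)=(V_t,DV,D^2V)$ Lebesgue almost everywhere.*

*(b) For every $z\in Q$,*
$$\min_{y\in Y}H(z,y;\tau(z),p(z),P(z))=0.$$

*(c) For every relaxed process from any $z_0\in Q$, almost surely, for all $r\in[t_0,T]$,*
$$V(z_r)=V(z_0)+\int_{t_0}^r\Big[\tau(z_s)+b_s\cdot p(z_s)+\tfrac12\operatorname{tr}\big(a_sP(z_s)\big)\Big]ds+\int_{t_0}^rp(z_s)\cdot dm_s.$$

We first treat a single point.

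**LEMMA 6.1.** *For every $z\in Q$ there are $|\tau|\le K$ and a symmetric $P\le2KI$ which satisfy (4.7) and*
$$\tau+\tfrac12\operatorname{tr}(aP)=c\qquad\text{for every tangent pair }(a,c)\text{ at }z. \tag{6.1}$$

PROOF: Choose $v\in\mathcal B(z)$. If there is no tangent pair, any jet of $v$ will do, by Lemma 4.2.

Otherwise let $S_0\subset S(z)$ be the linear span of the ranges of $a$ over all tangent pairs. It is the sum of finitely many of these ranges. Repeated use of (T1) shows that $\theta_{s,w}v\in\mathcal B(z)$ for all $s\ge0$ and $w\in S_0$. Applying (T2) to these translates, we find for *every* tangent pair
$$Ev(s+\delta,w+\sqrt\delta\,G_a)=v(s,w)+c\delta,\qquad s,\delta\ge0,\quad w\in S_0. \tag{6.2}$$

*Case 1: $S_0=S(z)$.* Take a point $(s,w)$ at which $v$ has a jet $(\tau,P)$. Lemma 4.2 gives (4.7) and the bounds. Letting $\delta\to0$ in (6.2) gives (6.1).

*Case 2: $S_0\ne S(z)$.* Write $S(z)=S_0\oplus S_1$ orthogonally. Choose a smooth probability density $\chi$ with compact support in $(0,\infty)\times S_0$. Integrate (6.2) against $\chi$, transfer the shift to $\chi$, divide by $\delta$ and let $\delta\to0$. This gives
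$$\int_{(0,\infty)\times S_0}v\,\big(-\chi_s+\tfrac12\operatorname{tr}(aD^2\chi)\big)=c. \tag{6.3}$$

Let $\chi^1_\varepsilon$ be a standard mollifier on $S_1$. Define $(\tau^\varepsilon,P^\varepsilon)$ as the average of $(v_s,D^2v)$ over $(0,\infty)\times S(z)$ against the density $\chi\otimes\chi^1_\varepsilon$. By Lemma 4.2 these averages are bounded. Let $(\tau,P^0)$ be a cluster point as $\varepsilon\to0$. Since $H$ is affine in $(\tau,P)$, Lemma 4.2 gives
$$H(z,y;\tau,p(z),P^0)\ge0\qquad\text{for all }y\in Y.$$

For a tangent pair, the operator $\partial_s+\frac12\operatorname{tr}(aD^2)$ involves no derivatives along $S_1$. Integration by parts and the continuity of $v$ show that $\tau^\varepsilon+\frac12\operatorname{tr}(aP^\varepsilon)$ tends to the left side of (6.3). Thus $(\tau,P^0)$ satisfies (6.1).

Finally let $\Pi_1$ be the projection on $S_1$, and put $P=P^0-\mu\Pi_1$ with $\mu\ge0$. This preserves (6.1) and the upper bound on $P$. By the definition of $S(z)$ there is a $y$ with $\operatorname{tr}(a(z,y)\Pi_1)>0$. Hence $\min_yH$ decreases continuously from a nonnegative value to $-\infty$ as $\mu$ increases. It vanishes for some $\mu$, and the lemma follows.

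CONCLUSION OF THE PROOF OF THEOREM 1: We must make the choice in Lemma 6.1 measurable. The map $(z,h)\mapsto\phi_{z,h}$ is Borel in $z$ and continuous in $h$. A function $v$ belongs to $\mathcal B(z)$ if and only if
$$\liminf_{R\to\infty,\ R\in\mathbf N}\ \liminf_{h\to0}\ \operatorname{dist}\big(v,\ \phi_{z,h}(\cdot,\cdot,-Rp(z))\big)=0.$$
So the graph of $\mathcal B$ is Borel.

Consider the quadruples $(z,a,c,v)$ such that $a\ge0$ has range in $S(z)$, $v\in\mathcal B(z)$, and $v$ violates (T1) or (T2). By continuity it suffices to test rational $s$ and vectors $w=ae$ with $e$ rational. The passage from $w$ to $\gamma$ is given by the pseudo-inverse of $\Sigma(z)$, which is Borel in $z$. Hence these quadruples form a Borel set. For fixed $(z,a,c)$ its section is relatively open in the compact set $\mathcal B(z)$, and so is $\sigma$-compact. By (AK), the set
$$\mathcal T=\{(z,a,c):\ (a,c)\text{ is tangent at }z\}$$
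is Borel. Its sections for fixed $z$ are closed, by the continuity of $\theta$ and the bound (4.6).

For fixed $(z,\tau,P)$, the tangent pairs violating (6.1) therefore form a $\sigma$-compact set. A second use of (AK) shows that the triples $(z,\tau,P)$ satisfying (6.1) form a Borel set. The same is then true of the triples satisfying all the conclusions of Lemma 6.1. The sections of this last set are closed and nonempty, so (AK) provides a Borel selection $(\tau(z),P(z))$.

Choose a Borel set of full Lebesgue measure on which $V$ has a jet and $V_t,DV,D^2V$ are Borel. At each of its points $p=DV$, and the only blow-up is $V_t\,s+\frac12D^2V\,w\cdot w$. So $(V_t,D^2V)$ satisfies (4.7) by Lemma 4.2, and (6.1) by (T2). On this set we replace the selection by $(V_t,D^2V)$. Now (a) and (b) hold.

By Proposition 5.1 and (6.1), every relaxed process satisfies
$$k_r-p(z_r)\cdot b_r=\tau(z_r)+\tfrac12\operatorname{tr}(a_rP(z_r))\qquad\text{for almost all }(r,\omega).$$
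Substituting this in (3.2) gives (c). The theorem is proved.

## 7. Dual attainment and optimal feedback

With the functions of Theorem 1 put
$$g(z,y)=H(z,y;\tau(z),p(z),P(z)),\qquad Y^*(z)=\{y\in Y:\ g(z,y)=0\}.$$
The function $g$ is Borel, continuous in $y$ and nonnegative. It is bounded, because $\tau$ and $p$ are bounded and $P\le2KI$. By Theorem 1(b), $Y^*(z)$ is the set of minimizers of the Hamiltonian. It is nonempty and compact for every $z\in Q$.

**THEOREM 2.** *Assume (A1)–(A3). For every $z_0\in Q$ and every feasible pair,*
$$\int l\,dM+\int L\,dM_T=V(z_0)+\int g\,dM. \tag{7.1}$$
*A feasible pair is optimal if and only if $y\in Y^*(z)$ for $M$-almost all $(z,y)$. A control is optimal in the strong problem if and only if $u_r\in Y^*(r,x_r)$ for almost all $(r,\omega)$.*

PROOF: Represent the pair by a relaxed process, and take expectations in Theorem 1(c) at $r=T$. This gives (7.1), which contains (1.3). Since $g\ge0$, no feasible pair costs less than $V(z_0)$. Ordinary controls come arbitrarily close to this value. So optimality, in either problem, means $\int g\,dM=0$.

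*Remark.* Enlarge the dual program of [8] as follows. Admit all pairs of bounded Borel functions $\Phi(z)$ and $F(z,y)$ for which (3.1), with $F$ in place of $A^y\Phi$, holds for all feasible measures and all initial points. Maximize $\Phi(z_0)$ subject to $F+l\ge0$ and $\Phi(T,\cdot)\le L$. Integrating the constraints shows that $\Phi(z_0)\le V(z_0)$. By (7.1), the single pair $(V,g-l)$ attains the maximum for every $z_0$.

**THEOREM 3.** *Assume (A1)–(A3). There is a Borel map $\alpha:Q\to Y$ with $\alpha(z)\in Y^*(z)$ for every $z$. For any such map, every weak solution of*
$$dx_r=b(z_r,\alpha(z_r))\,dr+\sigma(z_r,\alpha(z_r))\,dW_r \tag{7.2}$$
*starting from $z_0$ has cost $V(z_0)$.*

*If each $Y^*(z)$ is a single point, then (7.2) has a weak solution from every $z_0\in Q$. In that case the laws of its solutions are exactly the laws of the optimal relaxed processes.*

PROOF: The map $\alpha$ exists by (AK). A weak solution of (7.2) is a relaxed process with $\kappa_r=\delta_{\alpha(z_r)}$, so it is optimal by Theorem 2.

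By §3 there is an optimal relaxed process from every $z_0$. If each $Y^*(z)$ is a single point, Theorem 2 forces $\kappa_r=\delta_{\alpha(z_r)}$ almost everywhere for any such process. It therefore solves the martingale problem for (7.2), which completes the proof.

These weak solutions are not claimed to be adapted to the Brownian filtration. When the noise is not controlled, the feedback is explicit.

**COROLLARY.** *In addition to (A1)–(A3), let $Y$ be a compact convex subset of a Euclidean space. Suppose $\sigma$ does not depend on $y$, $b$ is affine in $y$, and $l-\lambda|y|^2$ is convex in $y$ for some $\lambda>0$. Let $p(z)$ be a Borel choice of a longest element of $\partial V(z)$, and put*
$$\alpha(z)=\arg\min_{y\in Y}\{b(z,y)\cdot p(z)+l(z,y)\}.$$
*Then (7.2) has a weak solution from every initial point, all its weak solutions are optimal, and every control satisfies*
$$\lambda\,E\int_t^T|u_r-\alpha(r,x_r)|^2\,dr\le J^u(t,x)-V(t,x).$$

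PROOF: The terms of $H$ containing $\tau$ and $P$ do not depend on $y$. Hence $Y^*(z)=\{\alpha(z)\}$, and uniform convexity gives $g(z,y)\ge\lambda|y-\alpha(z)|^2$. Apply Theorem 3 and (1.3).

## 8. Lipschitz costs

The envelope theorem of [8] requires no semiconcavity of the cost. The next example shows that Theorem 2 does require some such hypothesis.

**PROPOSITION 8.1.** *There is a one-dimensional problem with smooth bounded coefficients, $L=0$ and a bounded Lipschitz running cost, for which no Borel set $\Gamma\subset Q\times Y$ has the following property: from every initial point, a control is optimal if and only if $(r,x_r,u_r)\in\Gamma$ for almost all $(r,\omega)$. In particular (1.3) holds for no Borel function $g\ge0$.*

PROOF: Take $Y=[0,1]$, $b=0$, $l=\min(|x|,1)$ and $\sigma(x,y)=y\chi(x)$. Here $\chi$ is smooth, positive on $(-1,1)$ and zero elsewhere.

A process starting in $(-1,1)$ is a martingale which stays in that interval. By Jensen's inequality $V(t,x)=(T-t)|x|$ there. The control which equals $1$ until the state first vanishes, and $0$ afterwards, is optimal, because it makes $|x_r|$ a martingale.

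Suppose $\Gamma$ exists. Let $\xi_r$ be the process with $u\equiv1$ started from $(0,0)$. By the Markov property and the preceding paragraph, $(r,\xi_r,1)\in\Gamma$ for almost all $r$ between any rational time and the next zero of $\xi$, almost surely. These intervals cover the complement of the zero set of $\xi$. The zero set has Lebesgue measure zero, since $\chi(0)>0$.

Hence $u\equiv1$ would be optimal from $(0,0)$. But its cost is positive, while $V(0,0)=0$. This contradiction proves the first assertion. The second follows by taking $\Gamma=\{g=0\}$.

In this example the loss is incurred through local time on a set of instants of measure zero. Under (A1)–(A3), Lemma 3.2 excludes such losses.
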